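# Federated Learning over Noisy Channels with Returning Clients: Tight SNR Scaling Laws for Uncoded Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must the signal-to-noise ratio (SNR) of analog federated learning (FL) keep growing for as long as training lasts? What does it cost if the server erases the model after each broadcast? Wei and Shen showed that an SNR of order $t^2$ in round $t$ preserves the convergence rate of FedAvg. We determine how far this can be improved when $K$ of $N$ clients are sampled uniformly in each round and clients may keep state. Our setting has smooth, strongly convex losses, boundedly many local stochastic gradients per round, and Gaussian channels. Protocols are uncoded, meaning either affine or nonlinear but translation-equivariant. For $T\gtrsim\log(2K)$, the average SNR needed to attain the noise-free error $\mathcal O(1/(KT))$ is
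$$\min\{KT,N\}+\min\{T^2,N/K^2\}$$
if the server deletes the model, and $\min\{KT,N\}$ if it retains it. Both laws are tight up to multiplicative and additive constants independent of $N$, $K$, $T$ and the model dimension. In particular, quadratic growth ends as soon as the first clients return, at $T\approx\sqrt N/K$. Deletion costs only a constant factor at every such horizon exactly when $K=\Omega(N^{1/4})$.

## I. Introduction

In analog FL, models cross the wireless channel without coding, so channel noise enters the training iteration. Wei and Shen [1] analyzed FedAvg [2] with noise on both links. For strongly convex losses, they showed that the $\mathcal O(1/T)$ rate is preserved if a link carrying the model has SNR of order $t^2$. An uplink carrying only a model differential needs constant SNR.

They give two reasons why differentials cannot always be used. The server may delete the model after broadcasting it, for privacy, and then has nothing to add a differential to. Likewise, a newly sampled client does not hold the previous model.

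The client population in [1] is finite, however, so clients eventually return. A returning client remembers a model that is stale, noisy and different from everyone else's. Until $T$ approaches $N/K$, such clients also make up only a small fraction of each cohort. We show that they nevertheless change the scaling law, and that they do so much earlier.

Define
$$\Lambda_{\rm ret}(T)=\min\{KT,N\},\qquad \Lambda_{\rm del}(T)=\Lambda_{\rm ret}(T)+\min\{T^2,N/K^2\}.\tag{1}$$
For smooth, strongly convex losses accessed through stochastic gradients, our contributions are as follows.

- **Lower bounds.** Over Gaussian channels, every uncoded protocol with a bounded number of local steps and error $\mathcal O(1/(KT))$ needs average SNR $\Omega(\Lambda_{\rm ret}(T))$, up to an additive constant. With a deleting server it needs $\Omega(\Lambda_{\rm del}(T))$. Bandwidth, client memory and power allocation are unrestricted.
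- **A matching design.** An affine protocol attains these bounds for all $T\gtrsim\log(2K)$, with non-IID data and without knowing $T$. It sends two model-sized vectors per transmission and leaves the trained model at the clients. Its SNR never exceeds $\mathcal O(N)$.
- **The range of the quadratic law.** For fixed $K$ and a deleting server, the optimal uncoded law is $\min\{T^2,N\}$. The scaling of [1] is therefore optimal up to $T\approx\sqrt N$, and no further growth is needed.

Section II reviews related work and Section III gives the model. Section IV states the results, Section V describes the protocol, and Section VI concludes. The proofs are in the Appendices.

## II. Related Works

**FL with noisy communications.** Besides [1], Amiri et al. [3] analyze a noisy downlink. Upadhyay and Hashemi [4] obtain the non-convex $\mathcal O(1/\sqrt T)$ rate with polynomially growing SNRs, and leave lower bounds as future work. Zhang and Mou [5] avoid growing SNR by synchronizing persistent workers over an additional coded channel. Jha, Mayekar and Tyagi [6] prove lower bounds for general and linear schemes, with a noiseless downlink. We know of no earlier lower bound relating the SNR to the population size.

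**Client memory.** Stored models are used for downlink compression in [7], [8]. The anchor-plus-correction structure of [8] is related to our design, but there the server keeps the anchors and delivers them without channel errors. Decreasing gains suppress link noise in distributed estimation [9], and noisy averaging in a randomly interacting population is studied in [10].

**Electrical networks.** Our lower bound builds on Elias's comparison of linear Gaussian networks with resistor networks [11]; see also [12]. Shifting a system by a slowly varying symmetry is borrowed from Mermin–Wagner arguments [13]. Local perturbations and Fano's inequality are standard minimax tools. The effect of random shortcuts on a long chain is familiar from [14]. The new results here are the laws (1) and the protocol attaining them.

## III. System Model

### A. FL Problem Formulation

The goal is to find the minimizer $w^*\in\mathbb R^d$ of $F=\frac1N\sum_kF_k$. For a vector of any length we write $|x|=\|x\|/\sqrt d$. Fix $0<\mu<L$, $\delta>0$, $R>0$, $G\ge0$ and an integer $E\ge1$.

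**Assumption 1.**

1. Each $F_k$ is $L$-smooth and $\mu$-strongly convex.
2. A query of client $k$ at $w$ returns, using fresh randomness, a vector $g$ with $\mathbb Eg=\nabla F_k(w)$ and $\mathbb E|g-\nabla F_k(w)|^2\le\delta^2$.
3. $|w^*|\le R$ and $\frac1N\sum_k|\nabla F_k(w^*)|^2\le G^2$.

The losses are accessible only through such queries. Let $\mathcal F$ be the class of instances satisfying Assumption 1.

### B. FL over Noisy Channels with Returning Clients

The cohorts $\mathcal S_1,\mathcal S_2,\dots$ are independent uniform $K$-subsets of $[N]$. Round $t$ has four steps.

**(1) Downlink.** The server broadcasts a vector $X_t$ of any finite length. Each client in $\mathcal S_t$ receives it with its own additive noise.

**(2) Local computation.** Each of these clients makes at most $E$ queries. It may use every vector it has received and every gradient it has obtained so far.

**(3) Uplink.** Client $k$ sends $X_{t,k}$, which the server receives with additive noise.

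**(4) Aggregation.** A *retaining* server computes $X_{t+1}$ from its whole history. A *deleting* server uses only the $K$ vectors just received.

The vectors available to a party form its *view*. All rules may also depend on $\omega$, which consists of the cohort sequence and an independent random seed. Vector lengths and query counts are determined by $\omega$.

Channel noise entries are IID with mean zero and variance one. The SNRs of round $t$ are
$$P_t^{\rm DL}=\mathbb E|X_t|^2,\qquad P_t^{\rm UL}=\frac1K\,\mathbb E\sum_{k\in\mathcal S_t}|X_{t,k}|^2 .$$
This agrees with [1]: sending $\sqrt P\,w$ for a normalized model $w$ gives SNR $P$, and the SNRs of repeated transmissions add. For either link, put $\bar P=\sup_{\mathcal F}\frac1T\sum_{t\le T}P_t$.

### C. Uncoded Protocols

A protocol is **uncoded** if it belongs to one of two classes.

**Affine.** Given $\omega$, each transmitted vector and each query point is an affine function of the view from which it is computed.

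**Translation-equivariant.** The server starts from $w_0\sim\mathcal N(0,I_d)$, which is independent of $\omega$ and is not given to the clients. Each transmission consists of *models*, each multiplied by a scalar amplitude, and *differentials*. The format and amplitudes depend only on $\omega$, and a received block keeps its type after rescaling. Query points and $w_0$ are models, while gradients are differentials. Computations are arbitrary measurable maps subject to one rule: adding a common vector to all input models adds it to all output models and leaves the output differentials unchanged.

The first class contains both schemes of [1], as well as momentum, control variates and matrix precoding. The second also permits adaptive optimizers, clipping, median aggregation and any coding of differentials. Quantizing the model itself on a fixed grid is excluded.

## IV. SNR Scaling Laws for FL over Noisy Channels

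### A. Necessary SNR

In the lower bound, the estimate $\hat w_T$ may be any function of $\omega$ and all views together.

**Theorem 1.** *Let the channel noise be Gaussian. For each $C_0>0$ there is $c>0$, depending only on $C_0,\mu,L,\delta,R,E$, such that the following holds for all $d$, $T$ and $K\le N$. Suppose an uncoded protocol satisfies*
$$\sup_{\mathcal F}\ \mathbb E|\hat w_T-w^*|^2\le\frac{C_0}{KT}.\tag{2}$$

1. *With either server, $1+\bar P^{\rm DL}+\bar P^{\rm UL}\ge c\,\Lambda_{\rm ret}(T)$.*
2. *With a deleting server, $1+\bar P^{\rm DL}+\bar P^{\rm UL}\ge c\,\Lambda_{\rm del}(T)$.*
3. *With a deleting server and $1/c\le T\le cN/K^2$, each of $\bar P^{\rm DL}$ and $\bar P^{\rm UL}$ is at least $c\min\{T^2,N/K^2\}$.*

The proof is in Appendix A.

**Remark 1.** The following picture explains the second term of $\Lambda_{\rm del}$. Regard a transmission at SNR $P$ as a resistor of value $1/P$. Achieving (2) requires a typical client to be within resistance $\mathcal O(1/(KT))$ of the bulk of the data. A deleting server makes the network a chain with resistance about $1/(KP)$ per round, and each returning client adds a shortcut. A typical round is about $N/(K^2T)$ rounds from a shortcut. This gives $P\gtrsim T\min\{T,N/(K^2T)\}$.

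**Remark 2.** Theorem 2 of [1] lets the downlink noise variance grow linearly in $N$. Part 3 excludes such a relaxation under Assumption 1. The hypotheses differ, since [1] also assumes uniformly bounded gradients.

### B. Sufficient SNR

**Theorem 2.** *Let the channel noise have any distribution with mean zero and variance one. For each server type, with $\Lambda$ the corresponding function in (1), there is an affine protocol such that on every instance in $\mathcal F$,*
$$P_t^{\rm DL},\,P_t^{\rm UL}\le C\Lambda(t)\quad\text{for all }t,\qquad \mathbb E|\hat w_T-w^*|^2\le\frac C{KT}\quad\text{for all }T\ge C\ln(2K).$$
*Here $C$ depends only on $\mu,L,\delta,R,G$. The estimate $\hat w_T$ is the model stored by a uniformly random client among the current holders defined in Section V. Each transmission has length at most $2d$, and each selected client makes at most one query. Neither $T$ nor future cohorts need be known.*

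The proof is in Appendix B.

### C. The Cost of Deletion

For $K\le N^{1/4}$, the two laws have the following orders.

| Horizon | Deleting server | Retaining server |
|---|---|---|
| $\log(2K)\lesssim T\le K$ | $KT$ | $KT$ |
| $K\le T\le\sqrt N/K$ | $T^2$ | $KT$ |
| $\sqrt N/K\le T\le N/K^3$ | $N/K^2$ | $KT$ |
| $N/K^3\le T\le N/K$ | $KT$ | $KT$ |
| $T\ge N/K$ | $N$ | $N$ |

**Corollary 1.** *Over the horizons $T\ge C\ln(2K)$, the largest value of $\Lambda_{\rm del}(T)/\Lambda_{\rm ret}(T)$ is $\Theta(1+\sqrt N/K^2)$. It is bounded exactly when $K=\Omega(N^{1/4})$.*

*Proof.* For $T\ge N/K$ the ratio is at most 2. Otherwise it equals $1+\min\{T/K,\,N/(K^3T)\}\le1+\sqrt N/K^2$. This order is attained at $T=\lceil\sqrt N/K\rceil$, which is an admissible horizon whenever $\sqrt N/K^2\ge C$. ∎

## V. Communication Design for Returning Clients

Two vectors circulate between the server and the clients: a model $x$ and a gradient average $m$. Returning clients remove the noise that builds up in $x$. The vector $m$ is small, so it can be amplified cheaply.

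**Parameters.** Let $\rho=\mu/L$ and $J=\lceil(2/\rho)\ln K\rceil$. Let $\alpha\le1/2$ be a small constant, fixed in Appendix B, with $n_0=\alpha^{-2}$ an integer. Epoch $j=0,1,\dots$ uses
$$n=n_j=\big\lceil n_0(1+\rho/4)^{(j-J)_+}\big\rceil,\qquad \ell=\min\{n,\lceil N/K\rceil\},\qquad P=\Lambda(n).$$
The epoch is *late* if $\alpha Kn\ge\sqrt N$, and *early* otherwise. During the epoch, a set $H$ of clients, the *holders*, store models $w_k$. Initially $H=[N]$ and $x=w_k=0$.

**Relaying.** Both links carry $\sqrt P\,x$ and $\sqrt{\ell P}\,m$. Hats denote a client's rescaled noisy copies. By default, the clients return $\hat x$ and $\hat m$, and the server averages what it receives. A retaining server instead keeps its own $x$ by default.

**An epoch.** There are $4n$ cycles, indexed by $i$, each consisting of three rounds.

1. *Refresh round.* If the epoch is late and the cohort contains holders, one of them, $k$, is chosen uniformly. It returns $(1-\alpha)\hat x+\alpha w_k$, and the server takes this one reception as the new $x$.
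2. *Gradient round.* For $n<i\le2n$, each selected client logs $\hat x$. For $i>2n$, it averages its logged vectors from this epoch together with the current $\hat x$, and queries a gradient $g$ at the resulting point $y$. It returns $(1-1/\ell)\hat m+g/\ell$ in place of $\hat m$. The server holds $m$ at zero until the first such update.
3. *Read round.* For $i>3n$, each selected client records
$$\hat x-\frac{\hat m}{Lb_i},\qquad b_i=1-(1-1/\ell)^{i-2n}\ge\tfrac12 .$$

At the end of the epoch, the clients that made records become the new holders, and each stores the average of its records. The server starts the next epoch from $x-m/(Lb_{4n})$.

**Remark 3.** A client stores one model and two running averages. The server needs only cohort averages or one designated client's signal, so the uplink can also use over-the-air aggregation.

## VI. Conclusion

For uncoded FL with strongly convex losses and a finite, uniformly sampled population, we have found the order of SNR needed to preserve the noise-free rate. The quadratic law is necessary only for a deleting server, with small cohorts, before clients begin to return. We have not optimized the dependence on the condition number or on $C_0$, and the lower bounds make no claim about coded transmission of the model.

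## Appendix A. Proof of Theorem 1

### A. Preliminaries

Put $M=KT$ and $\lambda=(L+\mu)/2$. Constants may depend on the quantities listed in the theorem. All instances below have identical clients and additive $\mathcal N(0,\delta^2I)$ gradient noise.

Form a network with one node per client. A retaining server is one more node. A deleting server is a sequence of nodes, where node $s$ receives the uplinks of round $s-1$ and broadcasts in round $s$. Each reception is a *link*, so a broadcast gives $K$ links. Let $T_k$ be the number of rounds in which client $k$ is selected.

Fix a smooth function $\psi$ equal to 1 on $(-\infty,1/2]$ and to 0 on $[1,\infty)$. For $u\in\{\pm h\}^d$, define
$$b_u(z)=\beta\langle u,z\rangle\,\psi(|z|/h),\qquad F_{\theta,u}(w)=\frac\lambda2\|w-\theta\|^2-b_u(w-\theta).$$
Since $\|u\|=h\sqrt d$, differentiation gives $|\nabla b_u|\le C_\psi\beta h$ and $\|\nabla^2b_u\|_{\rm op}\le C_\psi\beta$, with $C_\psi$ independent of $d$ and $h$. Choose
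$$\beta=\min\Big\{\frac\lambda2,\frac{L-\mu}{2C_\psi}\Big\},\qquad h^2=\frac{4C_0\lambda^2}{\beta^2M}.$$
Then $F_{\theta,u}$ is $L$-smooth and $\mu$-strongly convex, its minimizer is $\theta+\beta u/\lambda$, and $|\nabla b_u|\le Lh$.

Draw $u$ uniformly and, independently, draw $\theta$ uniformly from $\{|\theta|\le rh\}$. The constant $r>1$ is chosen below. We assume that $M$ is large enough for $(r+1)h\le R$ and $M\ge2r^2$. For bounded $M$, a small $c$ makes parts 1 and 2 trivial and part 3 vacuous.

A query at $q$ is a *hit* if $|q-\theta|\le h$. Only hits depend on the perturbation $b_u$.

### B. Lemmas and Proofs

**Lemma 1.** *Given $\omega$, one can assign a matrix $A_X$ to each transmitted vector or query point $X$ with the following property. To shift a view by $v\in\mathbb R^d$, add $A_{X'}v$ to each received copy of $X'$, add $\lambda(A_q-I)v$ to each gradient obtained at $q$, and add $v$ to $w_0$ if present. Then every $X$ computed from that view increases by $A_Xv$. Moreover, for the links of either direction,*
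$$\mathbb E\sum_{\text{links}}\frac{\|A_X\|_F^2}d\le CM\bar P,\tag{3}$$
*where $X$ is the vector sent on the link and $\bar P$ is the average SNR of that direction.*

*Proof.* For an affine protocol, the property defines the matrices recursively in time. For an equivariant protocol, take $A_q=I$. Give each model block its amplitude times $I$, and each differential block zero.

To prove (3), run the protocol on $\frac\lambda2\|w-\vartheta\|^2$ with $\vartheta$ uniform on $[-R,R]^d$. An affine protocol simply ignores $w_0$. With all noises fixed, induction over time gives
$$X(\vartheta,w_0)=A_X\vartheta+X(0,w_0-\vartheta).$$
Given $w_0-\vartheta$, the coordinates of $\vartheta$ are independent. Each has expected conditional variance $c_R>0$, depending only on $R$. Hence $\mathbb E[\|X\|^2\mid\omega]\ge c_R\|A_X\|_F^2$. Summing over links proves (3). ∎

**Lemma 2.** *There is a constant $\varepsilon\in(0,1]$, independent of $r$, such that (2) forces the expected number of hits to be at least $\varepsilon EM$.*

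*Proof.* Estimate the signs of $u$ by those of $\hat w_T-\theta$. Each wrong sign contributes at least $(\beta h/\lambda)^2=4C_0/M$ to $\|\hat w_T-w^*\|^2$. So the expected fraction of wrong signs is at most $1/4$. Fano's inequality for each coordinate, with concavity of the binary entropy $h_{\rm b}$, gives
$$I(u;\text{views}\mid\theta,\omega)\ge d\,(\ln2-h_{\rm b}(1/4))\ge d/8.$$
This information is at most the average KL divergence from the run without $b_u$. By the chain rule, that divergence is at most $dL^2h^2/(2\delta^2)$ times the expected number of hits. The expected number is therefore at least $\delta^2/(4L^2h^2)$, a constant multiple of $M$. ∎

For a function $\phi$ from nodes to $[0,1]$, define
$$\mathcal C(\phi)=\sum_{\text{links }i\to j}(\phi_i-\phi_j)^2\,\frac{\|A_X\|_F^2}d+\sum_kT_k\phi_k^2 .$$

**Lemma 3.** *There is a constant $C_1$, independent of $r$, such that if $\phi_k=1$, each query of client $k$ satisfies*
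$$\Pr(\text{hit}\mid\omega,u)\le\frac{C_1}{\ln r}\Big(1+\frac{r^2(1+\mathcal C(\phi))}M\Big).$$

*Proof.* Fix $\omega$, $u$ and $\theta$. Shift the view of each node $i$ by $-(1-\phi_i)\theta$. By Lemma 1, the vector computed from the shifted view is $\tilde X=X-(1-\phi_i)A_X\theta$. The shifted reception on a link $i\to j$ is therefore
$$\tilde X+(\phi_j-\phi_i)A_X\theta+\text{channel noise},$$
and a shifted gradient at client $i$ is
$$\lambda\tilde q-\lambda\phi_i\theta-\nabla b_u(q-\theta)+\text{gradient noise}.$$

Compare the law of the shifted views with the law of the actual views on the loss $\frac\lambda2\|w\|^2$. The latter does not depend on $\theta$. At each step, the two conditional laws are Gaussian with the same covariance. By the chain rule, their total KL divergence is at most
$$\frac{\|\theta\|^2}2+\frac12\sum_{i\to j}(\phi_i-\phi_j)^2\|A_X\theta\|^2+\frac E{\delta^2}\sum_{k'}T_{k'}\big(\lambda^2\phi_{k'}^2\|\theta\|^2+dL^2h^2\big).$$
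The first term accounts for $w_0$.

Now average over $\theta$, using $\mathbb E\theta\theta^\top\preceq r^2h^2I$, $\sum_kT_k=M$ and $h^2=C/M$. The view of client $k$ was not shifted, so
$$I(\theta;\text{view of }k\mid\omega,u)\le Cd\Big(1+\frac{r^2(1+\mathcal C(\phi))}M\Big).$$
Fano's inequality [15] states that if every ball of radius $h$ has prior mass at most $p_0$, an estimate lands within $h$ of $\theta$ with probability at most $(I+\ln2)/\ln(1/p_0)$. Apply it to the query point, with $p_0=r^{-d}$. ∎

### C. Proof of the Theorem

Choose $r$ with $2C_1/\ln r\le\varepsilon/2$, and put $\gamma=1/(2r^2)$. Call client $k$ *well connected* if $\mathcal C(\phi)>\gamma M$ for every $\phi$ with $\phi_k=1$. This property depends only on $\omega$. By Lemma 3, a query of any other client hits with probability at most $\varepsilon/2$. Lemma 2 then gives
$$\mathbb E\sum_{k\text{ well connected}}T_k\ge\frac{\varepsilon M}2.\tag{4}$$

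**Part 1.** Take for $\phi$ the indicator $\mathbf 1_k$ of one client. By (3),
$$\mathbb E\sum_k\mathcal C(\mathbf 1_k)\le CM(1+\bar P^{\rm DL}+\bar P^{\rm UL}).$$
So the expected number of well-connected clients is at most $C(1+\bar P^{\rm DL}+\bar P^{\rm UL})/\gamma$. Each $T_k$ is binomial with mean $M/N$, which gives $\mathbb E\sum_kT_k^2\le M+M^2/N$. Applying Cauchy–Schwarz to (4),
$$\frac{\varepsilon^2M^2}4\le\frac C\gamma\,(1+\bar P^{\rm DL}+\bar P^{\rm UL})\Big(M+\frac{M^2}N\Big).$$
This proves part 1.

**Parts 2 and 3.** Put $D=\min\{T^2,N/K^2\}$, $c_1=\min\{\gamma/4,\varepsilon/8\}$ and $B=\lfloor c_1D/T\rfloor$. If $B=0$, then $D\le\min\{T/c_1,N\}$, and part 2 follows from part 1. Assume now that $B\ge1$. This also holds in the range of part 3 once $c\le c_1$.

Choose $t$ uniformly from $[T]$ and let $\tau_s=(1-|s-t|/B)_+$. Consider the event that every client selected in a round with $\tau_s>0$ is selected only once in $[T]$. By a union bound, it fails with probability at most $2BK\cdot TK/N\le\varepsilon/4$.

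On this event, set $\phi=\tau_s$ on the clients of each such round $s$, and $\phi=0$ on all other clients. There are two choices for the server nodes:

- If server node $s$ gets $\tau_s$, then $\phi$ changes only across uplinks.
- If server node $s$ gets $\tau_{s-1}$, then $\phi$ changes only across downlinks.

Fix either direction. Let $a_s$ be the sum of $\|A_X\|_F^2/d$ over its links in round $s$. Every client of round $t$ has $\phi=1$, and
$$\mathcal C(\phi)\le2BK+\frac1{B^2}\sum_{|s-t|\le B}a_s .$$
The first term is at most $\gamma M/2$. By (3), the second has expectation at most $CM\bar P/(BT)$. Markov's inequality and (4) give
$$\frac\varepsilon2\le\frac\varepsilon4+\frac{2C\bar P}{\gamma BT}.$$
Hence $\bar P=\Omega(BT)=\Omega(D)$ in each direction. This proves part 3 and, with part 1, part 2. ∎

## Appendix B. Proof of Theorem 2

### A. Preliminaries

Here $C$ depends only on $\mu,L,\delta,R,G$, while $C_\alpha$ may also depend on $\alpha$. Fix an epoch, and mark quantities of the next epoch with $+$. Put $M=Kn$ and $Q=\min\{M,N\}$. Then
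$$n\le n^+\le2n,\qquad K\le Q\le K\ell\le2Q,\qquad P\ge Q.$$
In an early epoch $N>\alpha^2M^2\ge M$, so $Q=M$. With a deleting server, $P\ge\alpha^2n^2$ in early epochs and $P\ge N/K^2$ in late epochs.

Let $\mathcal G$ be the history before the epoch, and $x_0$ the starting value of $x$. Let $p$ be the probability, given $\mathcal G$, that a cohort contains a holder. Define $\bar w$ as the holders' average model in a late epoch, and as $x_0$ in an early epoch. Put
$$\Delta=\mathbb E|\bar w-w^*|^2,\qquad \tilde w=\bar w-\frac1L\nabla F(\bar w).$$
We will show that the epoch approximates the gradient step from $\bar w$ to $\tilde w$. To measure the initial disagreement, set $\Psi=0$ in an early epoch. In a late epoch, set
$$\Psi=\mathbb E\Big[\alpha V+\frac{|x_0-\bar w|^2}{\alpha pn}\Big],\qquad V=\frac1{\#H}\sum_{k\in H}|w_k-\bar w|^2 .$$

Index the channel noises by round and position within the cohort. Default relaying then does not depend on which clients perform it. This gives two facts:

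- The history and the trajectory of $x$ are independent of this epoch's gradient and read cohorts.
- The history and the trajectory of $(x,m)$ are independent of this epoch's read cohorts.

Split the cycles into four quarters of length $n$. Say that a family $(Z_i)$ indexed by a quarter has *type $(a,s)$* if $Z_i=Z_i'+Z_i''$ with
$$\mathbb E|Z_i'|^2\le a,\qquad \mathbb E|Z_i''|^2\le\frac sQ,\qquad \mathbb E\Big|\frac1n\sum_iZ_i''\Big|^2\le\frac sM .$$

Suppose a client observes such a family on an independent, uniformly random set of $v\ge1$ cycles. Suppose also that its reception noises are centered and mutually independent, with second moments at most $C/Q$. By the variance bound for sampling without replacement, the average of its observations has second moment at most
$$C\Big(a+\frac sM+\frac{s+1}{Qv}\Big).\tag{5}$$

For $v\sim\mathrm{Bin}(n,K/N)$, we use the standard bounds
$$\mathbb E\frac1{v+1}\le\min\Big\{1,\frac NM\Big\}=\frac QM,\qquad \mathbb E\frac1{(v+1)(v+2)}\le\frac{N^2}{M^2}.\tag{6}$$

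### B. Lemmas and Proofs

**Lemma 4.** *In every epoch, $\mathbb Ep^{-2}\le C\big(1+N/(KQ)\big)^2$. If $v_*$ is the number of records of a uniformly random new holder, then $\mathbb E[1/v_*]\le CQ/M$.*

*Proof.* The membership indicators of a uniform $K$-subset are negatively associated. So are those of a union of independent such subsets, and Chernoff bounds apply to their sum [16], [17]. The mean of $\#H^+$ is $N(1-(1-K/N)^n)\ge Q/2$. Hence $\Pr(\#H^+\le Q/4)\le e^{-Q/16}$. Since $\#H^+\ge1$,
$$\mathbb E(\#H^+)^{-2}\le C/Q^2.$$
Also $p^+\ge1-e^{-K\#H^+/N}$, so $1/p^+\le1+N/(K\#H^+)$. As $Q^+\le2Q$, the first claim follows for the next epoch. In epoch 0 we have $p=1$.

The second claim is trivial if $M\le N$. Otherwise, let $v_k\sim\mathrm{Bin}(n,K/N)$ count the records of client $k$. By Cauchy–Schwarz and (6),
$$\mathbb E\frac1{v_*}=\sum_k\mathbb E\frac{\mathbf 1\{v_k\ge1\}}{v_k\,\#H^+}\le N\cdot\frac{CN}M\cdot\frac CN\le\frac{CQ}M.\qquad∎$$

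**Lemma 5.** *Let $x_i$ be the value broadcast in the gradient round of cycle $i$. On each of the last three quarters, $(x_i-\bar w)$ has type $(\Psi,C_\alpha)$. The same holds for the read rounds.*

*Proof.* Consider a deleting server first. A default round adds centered noise of second moment $2/(KP)$ to $x$. In an early epoch, this gives
$$\mathbb E|x_i-\bar w|^2\le\frac{24n}{KP}\le\frac{24}{\alpha^2M},$$
which suffices.

In a late epoch, let $\chi_i$ indicate that a refresh occurs in cycle $i$, and let $k_i$ be the chosen holder. Then
$$x_i-\bar w=(1-\alpha\chi_i)(x_{i-1}-\bar w)+\alpha\chi_i(w_{k_i}-\bar w)+\nu_i .$$
Given $\mathcal G$, the $\chi_i$ are independent Bernoulli$(p)$ variables. Given also all the $\chi_i$, the chosen holders are independent and uniform on $H$. Under the same conditioning, the channel terms $\nu_i$ are independent and centered, with second moments at most $6/(KP)+2\chi_i/P$.

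Let $\pi_{a,i}=\prod_{a<b\le i}(1-\alpha\chi_b)\in[0,1]$. Given $\mathcal G$, it has mean $(1-\alpha p)^{i-a}$ and is independent of $\chi_a$. Set
$$Z_i'=\pi_{0,i}(x_0-\bar w)+\alpha\sum_{a\le i}\pi_{a,i}\chi_a(w_{k_a}-\bar w),\qquad Z_i''=\sum_{a\le i}\pi_{a,i}\nu_a .$$
For $i>n$, orthogonality and $\pi_{a,i}^2\le\pi_{a,i}$ give
$$\mathbb E[|Z_i'|^2\mid\mathcal G]\le(1-\alpha p)^n|x_0-\bar w|^2+\alpha V,\qquad \mathbb E[|Z_i''|^2\mid\mathcal G]\le\frac1{\alpha P}\Big(\frac6{Kp}+2\Big).$$
The first bound has expectation at most $\Psi$. By Lemma 4, the second has expectation at most
$$\frac C{\alpha P}\Big(1+\frac N{K^2Q}\Big)\le\frac{C_\alpha}Q,$$
because $P\ge Q$ and $P\ge N/K^2$.

It remains to bound the average of $Z''$ over a quarter. If $Q=M$, convexity suffices. Otherwise $Q=N$, and Lemma 4 gives $\mathbb Ep^{-2}\le C$. For each $a$,
$$\mathbb E\Big[\Big(\sum_{i\ge a}\pi_{a,i}\Big)^2\Bigm|\mathcal G\Big]\le2\sum_{l\ge0}(l+1)(1-\alpha p)^l=\frac2{(\alpha p)^2}.$$
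There are at most $4n$ orthogonal terms $\nu_a$, each with conditional second moment at most $8/P$. The average therefore has second moment at most $C_\alpha/(nP)\le C_\alpha/M$.

With a retaining server, default rounds add no noise to $x$. All terms containing $1/(KP)$ vanish, and only $P\ge Q$ is needed. ∎

**Lemma 6.** *Let $m_i$ be the value broadcast in the read round of cycle $i$. On the last quarter, $(m_i/b_i-\nabla F(\bar w))$ has type $\big(C\Psi+C_\alpha/M,\ C(1+\Delta)\big)$.*

*Proof.* Consider a querying client. Its log contains $v\sim\mathrm{Bin}(n,K/N)$ vectors, taken at cycles independent of $x$ and of the current cohort. Its query point $y$ gives weight $1/(v+1)$ to the current reception and weight $v/(v+1)$ to the log average. Convexity, Lemma 5, (5) and (6) yield
$$\mathbb E|y-\bar w|^2\le C\Psi+C_\alpha/M.\tag{7}$$

Let $\bar g_a$ be the cohort's average gradient in cycle $a$. Unrolling the recursion,
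$$m_i=\sum_{a=2n+1}^i\frac1\ell\Big(1-\frac1\ell\Big)^{i-a}(\bar g_a+\ell\nu_a'),\tag{8}$$
where the weights sum to $b_i$. The channel terms $\nu_a'$ are independent and centered, with $\mathbb E|\ell\nu_a'|^2\le6\ell/(KP)\le12/K$.

Split $\bar g_a-\nabla F(\bar w)$ into three parts:

- The cohort average of $\nabla F_k(y)-\nabla F_k(\bar w)$. By smoothness, its second moment is at most $L^2$ times the bound (7).
- The cohort average of $\nabla F_k(\bar w)-\nabla F(\bar w)$. These terms are orthogonal across cycles, with second moments at most $2(G^2+L^2\Delta)/K$.
- The averaged gradient noise. These terms are orthogonal across cycles, with second moments at most $\delta^2/K$.

Put the contribution of the first part into $Z'$, where convexity gives the required bound. Put the other two parts and the channel terms into $Z''$.

Each of these three sequences is orthogonal, with second moments at most $C(1+\Delta)/K$. In $m_i/b_i$, the squared weights sum to at most $4/\ell$, which gives the bound $C(1+\Delta)/Q$. In the average over the quarter, each of the $2n$ weights is at most $2/n$, which gives $C(1+\Delta)/M$. ∎

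### C. Proof of the Theorem

**One epoch.** By Lemmas 5 and 6, the read-round family $x_i-m_i/(Lb_i)-\tilde w$ has type $(C\Psi+C_\alpha/M,\ C\Delta+C_\alpha)$. The read cohorts are exchangeable. So the cycles in which a uniformly random new holder made its records form a uniform subset, given their number. By (5) and Lemma 4,
$$W:=\mathbb E\frac1{\#H^+}\sum_{k\in H^+}|w_k^+-\tilde w|^2\le C\Big(\Psi+\frac\Delta M\Big)+\frac{C_\alpha}M.\tag{9}$$
Conditionally on the read cohorts, each single record, and also $x_0^+$, has mean squared distance from $\tilde w$ at most
$$S:=C\Big(\Psi+\frac\Delta Q\Big)+\frac{C_\alpha}Q.\tag{10}$$

Suppose the next epoch is late. Then $\mathbb EV^+\le W$ and $\mathbb E|\bar w^+-\tilde w|^2\le W$. The read cohorts determine $p^+$. Given these cohorts, $\bar w^+$ is a fixed convex combination of records, so $|x_0^+-\bar w^+|^2$ has conditional mean at most $4S$.

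In any late epoch,
$$\frac1n\Big(1+\frac N{KQ}\Big)\le2\min\Big\{\alpha^2,\frac QM\Big\}.$$
Indeed, if $Q=N$, the left side is at most $2/n=2K/M$. If $Q=M$, it equals $1/n+N/(Kn)^2\le2\alpha^2$. Apply this to the next epoch, together with Lemma 4 and $Q^+/M^+\le Q/M$:
$$\Psi^+\le\alpha W+\frac{CS}\alpha\min\Big\{\alpha^2,\frac QM\Big\}\le C\alpha(\Psi+\Delta)+\frac{C_\alpha}M.\tag{11}$$

If the next epoch is early, (11) is trivial. The present epoch is then early too, so $Q=M$. By (10), $\mathbb E|\bar w^+-\tilde w|^2$ again obeys the bound in (9).

A gradient step of size $1/L$ satisfies $|\tilde w-w^*|\le(1-\rho)|\bar w-w^*|$. Using $|a+b|^2\le|a|^2/(1-\rho)+|b|^2/\rho$ and $1/M\le\alpha$, we obtain in both cases
$$\Delta^+\le(1-\rho+C\alpha)\Delta+C\Psi+\frac{C_\alpha}M.\tag{12}$$

**Convergence.** Let $\Phi=\Delta+\Psi/\sqrt\alpha$. The constants $C$ in (11) and (12) do not depend on $\alpha$. We may therefore fix $\alpha$ so small that
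$$\Phi^+\le(1-\rho/2)\Phi+C_\alpha/M.$$
From now on, absorb $C_\alpha$ into $C$. We have $\Phi_0\le R^2$ and $n_j/n_i\le2(1+\rho/4)^{j-i}$ for $i\le j$. Summing a geometric series gives
$$\Phi_j\le R^2(1-\rho/2)^j+\frac C{Kn_j}.$$
Also $(1-\rho/2)^jn_j\le2n_0(1-\rho/2)^{\min\{j,J\}}$. Hence
$$\Phi_j\le\frac C{n_j}\ \text{ for all }j,\qquad \Phi_j\le\frac C{Kn_j}\ \text{ for }j\ge J.\tag{13}$$
By (9) and (13), a uniformly random holder in an epoch $j\ge J+1$ has mean squared error at most $C/(Kn_j)$.

A round $t$ in epoch $j$ satisfies $n_j\le Ct$ and $t\le12n_0J+Cn_j$. So a round $T\ge24n_0(J+1)$ lies in an epoch with $j\ge J+1$ and $n_j\ge T/C$. This proves the error bound.

**SNR.** By (9), (10) and (13), the quantities $\mathbb E|\bar w|^2$, $\mathbb EV$ and $\mathbb E|x_0-\bar w|^2$ are bounded in every epoch. The estimates in the proof of Lemma 5, with $\pi_{0,i}\le1$ in the first quarter, then show that every transmitted model has second moment at most $C$.

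For all $i>2n$, the decomposition of (8), together with (13), gives
$$\mathbb E|m_i|^2\le C(\Delta+\Psi+1/Q)\le C/\ell.$$
The noise added within a cycle also has second moment $\mathcal O(1/\ell)$. So does a client's term $g/\ell$, on average over the cohort.

With amplitudes $\sqrt P$ and $\sqrt{\ell P}$, both SNRs are therefore at most $CP=C\Lambda(n_j)$. Since $n_j\le Ct$, they are at most $C\Lambda(t)$. ∎
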